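# Covariance shrinkage for autocorrelated data without a lag parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic shrinkage requires an estimate of the total variance of the sample covariance matrix. For autocorrelated data, the estimators of Sancetta and of Bartz and Müller depend on a lag parameter, and their error contains a truncation bias that does not decrease with the dimension. We show that no choice of lag removes this bias, and we propose a closed-form estimator with no tuning parameter. The estimator (1) satisfies the error bound of Bartz and Müller without its bias term, under a corrected moment condition, (2) attains the minimax rate for every sample size, effective dimension and decay profile of the autocorrelation, both for Gaussian data and for data with independent innovations, and (3) attains the exact asymptotic minimax constant for Gaussian data with sufficiently fast decay.

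## 1 Introduction and Motivation

When the dimension $p$ is not small compared to the number of observations $n$, the sample covariance $\mathbf S$ is a poor estimate of the covariance $\mathbf C$. Analytic shrinkage [LW04] replaces it by $(1-\lambda)\mathbf S+\lambda\mathbf T$ for a target $\mathbf T$. The intensity $\lambda$ is an estimate of

$$V:=\sum_{ij}\operatorname{Var}(S_{ij})$$

divided by $\|\mathbf S-\mathbf T\|_F^2$. Autocorrelation can inflate $V$ by a large factor, so estimating $V$ is the central difficulty for time series.

Sancetta [San08] estimated $V$ from the first $b$ lags and proved consistency for $b,n\to\infty$. Later work on shrinkage for dependent data builds on this approach [SvS18]. Bartz and Müller [BM14] corrected its finite-sample bias. Their main theorem states that, for fixed $n$ and growing $p$, their bias-corrected (BC) estimator satisfies

$$\mathbb E\Big(\frac{\hat V^{\mathrm{BC},b}-V}{p^2}\Big)^2=\big(\mathrm{Bias}^{\mathrm{BC},b}_{\mathrm{TR}}\big)^2+\mathcal O\Big(\frac{\sum_j\gamma_j^2}{(\sum_j\gamma_j)^2}\Big),\tag{1}$$

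where the $\gamma_j$ are the eigenvalues of $\mathbf C$. The first term comes from the discarded lags and does not average out over dimensions. The dependence of the second term on $n$, on $b$ and on the autocorrelation is left open.

Other approaches impose structure: a parametric autocorrelation model [BJ22], a sparse covariance [CL18], a finite range of dependence [APR17], or a covariance that factorizes over space and time [VCH15, TY20]. For a scalar Gaussian series with short memory, the problem reduces asymptotically to the classical estimation of the integrated squared spectral density [Tan80, DC00]. We know of no earlier minimax theory for $V$ that is uniform in $n$, $p$ and the dependence.

In this paper we (i) show that the truncation bias in (1) persists for every $b$, (ii) construct a lag-free estimator whose error has no such term, (iii) bound its error for all $n$ and $p$, with no restriction on the length of the memory, and (iv) prove matching lower bounds for all estimators.

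## 2 Shrinkage without lag truncation

Throughout, the columns $x_1,\dots,x_n\in\mathbb R^p$ of $\mathbf X$ have mean zero and are weakly stationary, with $\mathbf\Sigma_h=\mathbb E[x_{t+h}x_t^\top]$ and $\mathbf C=\mathbf\Sigma_0\ne0$. We write

$$\mathbf S=\tfrac1n\mathbf X\mathbf X^\top,\quad G_{st}=x_s^\top x_t,\quad \mu_h=\operatorname{tr}\mathbf\Sigma_h,\quad \tau=\operatorname{tr}\mathbf C,\quad \phi=\|\mathbf C\|_F .$$

The *effective dimension* is $p_{\rm eff}=\tau^2/\phi^2\ge1$, so the last term of (1) is $\mathcal O(1/p_{\rm eff})$. For a scalar random variable, $\|\cdot\|_q$ is the $L^q$ norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Lag-window estimators** Summed over $i,j$, the estimators of [San08] and [BM14] are

$$\hat V^{\mathrm{San},b}=\frac1{n^2}\sum_{s,t}\kappa\Big(\frac{|s-t|}b\Big)\big\langle x_sx_s^\top-\mathbf S,\;x_tx_t^\top-\mathbf S\big\rangle,$$

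$$\hat V^{\mathrm{BC},b}=\frac1{N_b}\sum_{|s-t|\le b}\big(G_{st}^2-\|\mathbf S\|_F^2\big)=\|\mathbf S\|_F^2-\frac1{N_b}\sum_{|s-t|>b}G_{st}^2.\tag{2}$$

Here $\kappa$ is a kernel. In (2), $b\le n-2$, and $N_b=(n-b)(n-b-1)$ counts the pairs with $|s-t|>b$. The last equality uses $\|\mathbf S\|_F^2=n^{-2}\sum_{s,t}G_{st}^2$.

**Bias of the lag-window estimators** By (2), the BC estimator treats distant observations as independent. A larger $b$ does not cure this.

**Proposition 1** (no lag removes the bias). *Let the data be Gaussian with $\mathbf\Sigma_h=\rho_{|h|}\mathbf C$ and $1=\rho_0\ge\dots\ge\rho_{n-1}\ge0$. For every $b$, and every kernel with values in $[0,1]$, both estimators satisfy*

$$\mathbb E\hat V-V\le-(\tau^2+\phi^2)\rho_{n-1}^2 .$$

**Lag-free (LF) estimator** For Gaussian data, Isserlis' formula gives

$$V=V_1+V_2,\qquad V_1:=\frac1{n^2}\sum_{s,t}\mu_{s-t}^2,\qquad V_2:=\frac1{n^2}\sum_{s,t}\operatorname{tr}(\mathbf\Sigma_{s-t}^2).\tag{3}$$

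For $|h|<n$, we form three sums of $n-|h|$ entries of the Gram matrix:

$$P_h=\sum_{s-t=h}G_{st},\qquad M_h=\sum_{s-t=h}\operatorname{sgn}(s+t-n-1)\,G_{st},\qquad H_h=\sum_{s+t=n+1+h}G_{st},$$

with $\operatorname{sgn}0=0$. We propose

$$\boxed{\ \hat V^{\rm LF}:=\frac1{n^2}\sum_{|h|<n}\frac{P_h^2-M_h^2}{n-|h|}+\frac1{4n^3}\sum_{|h|<n}(H_h-H_{-h})^2\ }\tag{4}$$

The diagonal average $P_h/(n-|h|)$ is unbiased for $\mu_h$, and it is the Toeplitz estimate of [VCH15, TY20]. Squaring it introduces a noise term. The contrast $M_h$ has mean zero and similar noise, so subtracting $M_h^2$ leaves an estimate of $V_1$. The contrasts $H_h-H_{-h}$ also have mean zero, and their squares estimate $V_2$.

### 2.1 Theoretical results

An *envelope* of the process is an even sequence $\rho$ with $1=\rho_0\ge\rho_1\ge\dots\ge0$ and $\rho_h=0$ for $|h|\ge n$, such that

$$|\mu_h|\le\rho_h\tau\quad\text{and}\quad\|\mathbf\Sigma_h\|_F\le\rho_h\phi\qquad(|h|<n).$$

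Every process has the envelope $\rho_h=1$, $|h|<n$. This follows from Cauchy–Schwarz, since $\|\mathbf\Sigma_{s-t}\|_F^2=\mathbb E[(x_s^\top x_s')(x_t^\top x_t')]$ for an independent copy $x'$. Put

$$\Lambda_2=\sum_h\rho_h^2,\qquad \Lambda_4=\sum_h(\rho*\rho)(h)^2\asymp\sum_{h=0}^{n-1}(h+1)^2\rho_h^4.\tag{5}$$

The last relation is a case of the Hardy–Littlewood theorem on monotone Fourier coefficients. A direct proof is included below.

We consider three increasingly strong assumptions.

**Assumption 1** (**B1**, concentration of inner products). *$\|G_{st}-\mathbb EG_{st}\|_4\le K\phi$ for all $s,t$.*

**Assumption 2** (**B2**, independent innovations). *$\mathbf X=\sum_\nu\xi_\nu\mathbf A_\nu$ for fixed $p\times n$ matrices with $\sum_\nu\|\mathbf A_\nu\|_F^2<\infty$, and independent $\xi_\nu$ with mean $0$, variance $1$ and $\mathbb E\xi_\nu^8\le K$.*

**Assumption 3** (**B3**, Gaussianity). *$\mathbf X$ is Gaussian.*

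**Remarks on the assumptions** None of the three restricts the covariance structure in space or time. B2 covers multivariate linear processes with independent innovation coordinates, including those with long memory. B1 also covers nonlinear dynamics. Expanding the fourth moment shows that it holds whenever the principal components $y_i$ are independent processes with $\mathbb Ey_{it}^8\lesssim\gamma_i^4$.

B1 replaces assumption A2 of [BM14], which constrains only moments of four distinct coordinates. A replacement is necessary. To see this, fix $n\ge3$, let the $\epsilon_t$ be i.i.d. $N(0,\mathbf I)$, and consider three laws: $x_t=\epsilon_t$, $x_t=(\epsilon_t+\epsilon_{t-1})/\sqrt2$, and their equal mixture. Under each law, four entries from distinct rows of $\mathbf X$ are i.i.d. standard normal. Thus A1–A4 of [BM14] hold, and the truncation bias vanishes for $b\ge1$. However, $V/p^2$ tends to $1/n$, to $1/n+(n-1)/(2n^2)$, and to the midpoint of these values, respectively. An estimator that is consistent under the first two laws is inconsistent under the third. Hence A1–A4 alone do not imply (1), nor the consistency of any other estimator.

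**Theorem 1** (error of the lag-free estimator). *The following bounds hold for all $n$, all $p$ and every envelope $\rho$ of the process. The constant $c$ is absolute, and $c_K$ depends only on $K$.*

*(a) Under B1,*
$$\|\hat V^{\rm LF}-V\|_2\le c_K\,\tau\phi .$$

*(b) Under B2,*
$$\|\hat V^{\rm LF}-V\|_2\le c_K\Big(\tau\phi\sqrt{\Lambda_4/n^3}+\phi^2\Lambda_2/n\Big).$$

*(c) Under B3,*
$$\|\hat V^{\rm LF}-V\|_2\le\big(\sqrt8\,\tau\phi+c\,\phi^2\big)\sqrt{\Lambda_4/n^3}.$$

To state optimality, fix $\rho$ and an integer $1\le r\le p$. Consider all laws with envelope $\rho$, $\tau\le1$ and $\phi^2\le1/r$. Let $\mathcal R^{\rm Gauss}$ be the minimax risk $\inf_{\hat V}\sup\mathbb E(\hat V-V)^2$ over those satisfying B3. Let $\mathcal R^{\rm lin}$ be the minimax risk over those satisfying B2 with a fixed $K\ge840$. The competing estimators may know $\rho$ and $r$.

**Theorem 2** (minimax optimality). *For all $n$, $r$ and $\rho$,*

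$$\text{(a)}\quad\mathcal R^{\rm Gauss}\asymp\frac{\Lambda_4}{rn^3},\qquad\qquad\text{(b)}\quad\mathcal R^{\rm lin}\asymp\frac{\Lambda_4}{rn^3}+\frac{\Lambda_2^2}{r^2n^2},$$

*where the constants in (b) depend only on $K$.*

*(c) Let $\rho$ be the restriction to $|h|<n$ of a fixed, strictly positive, positive definite sequence for which $\Lambda_\infty:=\lim_n\Lambda_4<\infty$. As $n,r\to\infty$ at arbitrary rates,*

$$\mathcal R^{\rm Gauss}=(8+o(1))\frac{\Lambda_\infty}{rn^3}.$$

*The estimator $\hat V^{\rm LF}$ attains the rates in (a) and (b) and the constant in (c).*

*Proofs.* Proposition 1 and both theorems are proved in the supplemental material. □

**Remarks on Theorems 1 and 2** (i) Assumption A1 of [BM14] gives $\tau=\mathcal O(p)$. Theorem 1(a) then reads

$$\mathbb E\Big(\frac{\hat V^{\rm LF}-V}{p^2}\Big)^2=\mathcal O\Big(\frac{\sum_j\gamma_j^2}{(\sum_j\gamma_j)^2}\Big),$$

uniformly in $n$ and in the autocorrelation. This is (1) without its first term.

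(ii) This crude bound alone does not identify a good estimator. Whenever $\operatorname{Var}(G_{st}^2)\lesssim\tau^2\phi^2$, which is what the variance argument of [BM14] needs, even $\|\mathbf S\|_F^2$ meets it. Yet that statistic has bias $\phi^2$ for every $n$ and always shrinks fully to the scaled identity. Parts (b) and (c) give the sharp dependence on $n$ and on the memory.

(iii) The estimator does not involve $\rho$, so it is optimal for all envelopes simultaneously, with no logarithmic loss.

(iv) Since $\Lambda_2^2=(\rho*\rho)(0)^2\le\Lambda_4$, non-Gaussian innovations cost only a constant factor when $p_{\rm eff}\ge n$.

(v) The bounds transfer to the covariance estimate, for any target. Let $d=\|\mathbf S-\mathbf T\|_F^2$, and let $\mathbf C^{sh}(v)$ use the intensity $v/d$ clipped to $[0,1]$. Then

$$\|\mathbf C^{sh}(\hat V^{\rm LF})-\mathbf C^{sh}(V)\|_F^2\le(\hat V^{\rm LF}-V)^2/V.$$

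Indeed, the left side is $d$ times the squared difference of the two intensities, and that difference is at most $|\hat V^{\rm LF}-V|/\max(d,V)$.

## 3 Examples: Autoregressive and Long-Memory Data

Consider Gaussian data with $\mathbf\Sigma_h=\rho_h\mathbf C$. By (3) and the monotonicity of $\rho$, we have $V\asymp\tau^2\Lambda_2/n$. Theorem 1(c) gives

$$\mathbb E\Big(\frac{\hat V^{\rm LF}}V-1\Big)^2\lesssim\frac{\Lambda_4}{p_{\rm eff}\,n\Lambda_2^2}\lesssim\frac1{p_{\rm eff}}.\tag{6}$$

For the AR(1) model simulated in [San08, BM14], $\rho_h=\psi^{|h|}$ with $0\le\psi<1$. With $\ell=\min\{n,1/(1-\psi)\}$, we have $\Lambda_2\asymp\ell$ and $\Lambda_4\asymp\ell^3$. The first bound in (6) becomes $\ell/(np_{\rm eff})$, uniformly in $\psi$. It vanishes as soon as either the effective sample size $n/\ell$ or the effective dimension grows.

For power-law decay $\rho_h=(1+|h|)^{-\alpha}$, that bound is as follows, up to constants depending on $\alpha$.

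| Decay | Bound on the relative MSE of $\hat V^{\rm LF}$ |
|---|---|
| $0\le\alpha<1/2$ | $1/p_{\rm eff}$ |
| $\alpha=1/2$ | $1/(p_{\rm eff}\log^2n)$ |
| $1/2<\alpha<3/4$ | $n^{2-4\alpha}/p_{\rm eff}$ |
| $\alpha=3/4$ | $\log n/(np_{\rm eff})$ |
| $\alpha>3/4$ | $1/(np_{\rm eff})$ |

In the first three rows, Proposition 1 bounds the relative MSE of the Sancetta and BC estimators from below by the same expressions without the factor $1/p_{\rm eff}$. Even with the best lag, they are worse by a factor of at least order $p_{\rm eff}$. For $\alpha<1/2$, their relative MSE stays bounded away from zero however large $n$ and $p$ are.

## 4 Discussion

Bartz and Müller showed that the centring bias of Sancetta's estimator can be removed. We have shown that the truncation bias and the lag parameter can be removed as well, and we have determined the best possible accuracy under B2 and B3.

The results are theoretical, and we report no experiments. As in [BM14], the mean is taken to be zero. In high dimensions, B1 excludes strong volatility fluctuations shared by all channels. For non-Gaussian data with $n\gg p_{\rm eff}$, the second term of Theorem 1(b) can dominate. Theorem 2(b) shows that this term is unavoidable under weak stationarity. Under strict stationarity and fast mixing, however, lag-window estimators are consistent in that regime and may be preferable.

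---

# Supplemental Material

## A Proof of Proposition 1

Put $g_h=(\tau^2+\phi^2)\rho_{|h|}^2$. Then $\mathbb EG_{st}^2=\phi^2+g_{s-t}$ and $V=n^{-2}\sum_{s,t}g_{s-t}$.

**The Sancetta estimator** Write $\bar g_s=n^{-1}\sum_tg_{s-t}$ and $\kappa_{st}=\kappa(|s-t|/b)$. Expanding the inner products gives

$$V-\mathbb E\hat V^{\mathrm{San},b}=\frac1{n^2}\sum_{s,t}\big[(1-\kappa_{st})g_{s-t}+\kappa_{st}(\bar g_s+\bar g_t-V)\big].$$

Monotonicity gives $\bar g_s\ge\bar g_1$, and

$$2\bar g_1-V=\frac{g_0}n+\frac2{n^2}\sum_{h=1}^{n-1}hg_h\ge g_{n-1}.$$

Hence every square bracket is at least $g_{n-1}$.

**The BC estimator** By (2), $V-\mathbb E\hat V^{\mathrm{BC},b}$ is the average of $g_{s-t}$ over $|s-t|>b$. This is at least $g_{n-1}$. □

## B Proof of Theorem 1

**Decomposition** Let $\tilde G_{st}=G_{st}-\mu_{s-t}$, and let $\tilde P_h,\tilde H_h$ be the corresponding centred sums. The reflection $(s,t)\mapsto(n+1-t,n+1-s)$ preserves $s-t$ and reverses the sign of $s+t-n-1$. So $M_h$ and $H_h-H_{-h}$ are unchanged when $G$ is replaced by $\tilde G$. Since $P_h=(n-|h|)\mu_h+\tilde P_h$,

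$$\hat V^{\rm LF}=V_1+L+Q_1+Q_2,\tag{7}$$

where

$$L=\frac2{n^2}\sum_{s,t}\mu_{s-t}\tilde G_{st},\qquad Q_1=\frac1{n^2}\sum_h\frac{\tilde P_h^2-M_h^2}{n-|h|},\qquad Q_2=\frac1{2n^3}\sum_h(\tilde H_h^2-\tilde H_h\tilde H_{-h}).$$

**Part (a)** Under B1, each of $\tilde P_h,M_h,\tilde H_h$ has $L^4$ norm at most $(n-|h|)K\phi$. Therefore $\|Q_1\|_2+\|Q_2\|_2\lesssim K^2\phi^2$. Likewise $\|L\|_2\le2K\tau\phi$. Finally,

$$V=\mathbb E\|\mathbf S\|_F^2-\phi^2=V_1+n^{-2}\sum_{s,t}\mathbb E\tilde G_{st}^2-\phi^2,$$

so $|V-V_1|\le(K^2+1)\phi^2$. As $\phi\le\tau$, part (a) follows.

**Inequalities for the envelope** Monotonicity gives $(|h|+1)\rho_h^2\le(\rho*\rho)(h)$. For an integer interval $J$ we also have $(\sum_J\rho)^2\le\sum_{J+J}\rho*\rho$. By Cauchy–Schwarz, for all $m\ge1$, $|J|\le2m$ and $d\in\mathbb Z$,

$$\sum_{|h|<m}(|h|+1)\rho_h^2\le\sqrt{2m\Lambda_4},\qquad\Big(\sum_{h\in J}\rho_h\Big)^2\le\sqrt{4m\Lambda_4},\qquad\rho^{*4}(d)\le\Lambda_4.\tag{8}$$

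**Part (c): the linear term** For Gaussian data,

$$\operatorname{Cov}(G_{st},G_{uv})=\langle\mathbf\Sigma_{s-u},\mathbf\Sigma_{t-v}\rangle+\langle\mathbf\Sigma_{s-v},\mathbf\Sigma_{t-u}\rangle.\tag{9}$$

Consequently,

$$\mathbb EL^2\le\frac{8\tau^2\phi^2}{n^4}\sum_{s,t,u,v}\rho_{s-t}\rho_{t-v}\rho_{v-u}\rho_{u-s}\le\frac{8\tau^2\phi^2\Lambda_4}{n^3}.\tag{10}$$

Put $\varepsilon=\phi^2\sqrt{\Lambda_4/n^3}$. By (3) and (7), it remains to prove $\|Q_1\|_2+\|Q_2-V_2\|_2\lesssim\varepsilon$.

**Part (c): bias of the quadratic terms** Fix $h$ and put $m=n-|h|$. The expression $\tilde P_h^2-M_h^2$ is a sum of products $\tilde G_{st}\tilde G_{uv}$ over $s-t=u-v=h$, with weights in $[0,2]$. The weight is zero when both entries lie strictly on the same side of the midpoint of the diagonal. For given $k=s-u$, at most $\min(|k|+1,m)$ weights are therefore nonzero, and none is nonzero if $|k|\ge m$.

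By (9), each product has mean at most $\phi^2(\rho_k^2+\rho_{k+h}\rho_{k-h})$ in absolute value. Using (8),

$$\begin{aligned}|\mathbb EQ_1|&\le\frac{2\phi^2}{n^2}\Big(\sum_{|h|<n}\frac1{n-|h|}\sum_{|k|<n-|h|}(|k|+1)\rho_k^2+\sum_{h,k}\rho_{k+h}\rho_{k-h}\Big)\\&\lesssim\frac{\phi^2}{n^2}\Big(\sum_{m=1}^n\sqrt{\Lambda_4/m}+\Big(\sum_h\rho_h\Big)^2\Big)\lesssim\varepsilon.\end{aligned}$$

For $Q_2$, equation (9) gives

$$\sum_h\mathbb E\tilde H_h^2=2\sum_{|k|<n}(n-|k|)^2\operatorname{tr}(\mathbf\Sigma_k^2).$$

Since $V_2=n^{-2}\sum_{|k|<n}(n-|k|)\operatorname{tr}(\mathbf\Sigma_k^2)$, it follows that

$$\Big|\frac1{2n^3}\sum_h\mathbb E\tilde H_h^2-V_2\Big|\le\frac{\phi^2}{n^2}\sum_k|k|\rho_k^2\lesssim\varepsilon.$$

The cross term satisfies

$$\frac1{2n^3}\Big|\sum_h\mathbb E\tilde H_h\tilde H_{-h}\Big|\le\frac{\phi^2}{n^3}\sum_{s+t+u+v=2n+2}\rho_{s-u}\rho_{t-v}\le\frac{\phi^2}{n^2}\Big(\sum_h\rho_h\Big)^2\lesssim\varepsilon,$$

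because $s$, $s-u$ and $t-v$ determine the quadruple.

**Part (c): variance of the quadratic terms** One counting argument covers all terms.

**Lemma 1.** *Let $I_1,\dots,I_4\subset\{1,\dots,n\}$ be intervals of at most $N$ integers. Let $e_i\in\{\pm1\}$, $d\in\mathbb Z$ and $\mathcal P=\{t\in\prod_iI_i:\sum_ie_it_i=d\}$. For Gaussian data and weights $|w_t|\le1$,*

$$\operatorname{Var}\Big(\sum_{t\in\mathcal P}w_t\tilde G_{t_1t_2}\tilde G_{t_3t_4}\Big)\lesssim\phi^4N^3\Lambda_4.$$

*Proof.* Expand the variance over $(t_1,\dots,t_4)\in\mathcal P$ and $(t_5,\dots,t_8)\in\mathcal P$. Isserlis' formula gives a sum over pairings of the eight positions. Only those pairings remain that join no factor $\tilde G$ to itself and contain a pair linking the two quadruples.

Each such pairing contributes either a trace of four autocovariance matrices or a product of two traces of two. In both cases its absolute value is at most $\phi^4\prod_{k=1}^4\rho_{h_k}$, where the times in the $k$-th pair are written as $v_k$ and $v_k+h_k$.

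Fix a pairing. The two constraints are linear equations in $(v,h)$. Let $\beta,\beta'\in\mathbb Z^4$ be their coefficient vectors with respect to $v$. At a linking pair, both vectors have an entry $\pm1$.

Suppose that $\beta$ and $\beta'$ are linearly independent. Then each $h$ admits at most $N^2$ vectors $v$, and each $h_k$ ranges over an interval of at most $2N$ integers. By (8), the sum of $\prod_k\rho_{h_k}$ is at most $N^2\cdot4N\Lambda_4$.

Otherwise $\beta'=\pm\beta$, and adding or subtracting the two equations eliminates $v$. Each $h_k$ occurs in exactly one equation, with coefficient $\pm1$. The result is therefore a relation $\sum_k\pm h_k=d'$. Each $h$ admits at most $N^3$ vectors $v$, so the sum is at most $N^3\rho^{*4}(d')\le N^3\Lambda_4$. □

The two sums in $Q_2$ have the constraints $s+t-u-v=0$ and $s+t+u+v=2n+2$. Lemma 1 with $N=n$ gives $\operatorname{Var}Q_2\lesssim\varepsilon^2$.

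In $Q_1$ the constraint is $s-t-u+v=0$. Group the lags according to whether $h\ge0$, and according to the power of two $N<2n$ with $N/2<n-|h|\le N$. Within a group, each index lies in an interval of at most $N$ integers, and the weights are at most $4/(n^2N)$. The group has standard deviation $\lesssim\phi^2\sqrt{N\Lambda_4}/n^2$. Summing this geometric series gives $\sqrt{\operatorname{Var}Q_1}\lesssim\varepsilon$. This proves (c).

**Part (b)** For a symmetric matrix $\mathbf B$ and innovations as in B2, Lemma B.26 of [BS10] gives

$$\|\xi^\top\mathbf B\xi-\operatorname{tr}\mathbf B\|_4\le c_K\|\mathbf B\|_F.$$

The case of infinitely many innovations follows by passing to the limit. For Gaussian innovations the variance of this form is $2\|\mathbf B\|_F^2$. So every centred quadratic form in $\mathbf X$ has $L^4$ norm at most $c_K$ times its standard deviation under the Gaussian law with the same covariance. In particular B2 implies B1, and (10) holds up to a factor depending on $K$.

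By (9) and Cauchy–Schwarz, each of $\tilde P_h,M_h,\tilde H_h$ has Gaussian variance at most $2(n-|h|)\phi^2\Lambda_2$. Hence

$$\|Q_1\|_2+\|Q_2\|_2\le c_K\phi^2\Lambda_2/n.$$

Applying the variance formula for quadratic forms to each $S_{ij}$ gives

$$V=V_1+V_2+\frac1{n^2}\sum_\nu(\mathbb E\xi_\nu^4-3)\|\mathbf A_\nu\mathbf A_\nu^\top\|_F^2.\tag{11}$$

Here $|V_2|\le\phi^2\Lambda_2/n$, and

$$\sum_\nu\|\mathbf A_\nu\mathbf A_\nu^\top\|_F^2\le\sum_{\nu,\nu'}\langle\mathbf A_\nu,\mathbf A_{\nu'}\rangle^2=\sum_{s,t}\|\mathbf\Sigma_{s-t}\|_F^2\le n\phi^2\Lambda_2.$$

Thus $|V-V_1|\le c_K\phi^2\Lambda_2/n$, and (7) proves (b). □

## C Proof of Theorem 2

All upper bounds follow from Theorem 1. For the lower bounds in (a) and (b) we use the standard methods of two points and of two priors [Tsy09, Chapter 2].

**Dyadic decomposition of the envelope** For $l\ge0$ with $m_l:=2^l\le(n+1)/2$, put $a_l=\rho_{2m_l-2}-\rho_{4m_l-2}\ge0$. Telescoping gives $\sum_la_l=1$ and

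$$\sum_la_l\mathbf 1\{|h|\le2m_l-2\}\le\rho_h\le\sum_la_l\mathbf 1\{|h|<4m_l\}.\tag{12}$$

Let $z_l=a_lm_l^{3/4}$ and $A=\sum_lz_l^4$. Insert the upper bound of (12) into $\Lambda_4=\rho^{*4}(0)$, and count solutions by the three shortest ranges. The inequalities of Hölder and Young then give

$$\Lambda_4\lesssim\sum_la_l\Big(\sum_{i\le l}a_im_i\Big)^3=\sum_lz_l\Big(\sum_{i\le l}2^{(i-l)/4}z_i\Big)^3\lesssim A.$$

In the same way,

$$\Lambda_2\lesssim\sum_la_l\sum_{i\le l}a_im_i\lesssim\sum_la_l^2m_l.\tag{13}$$

Conversely, $a_l\le\rho_h$ on the disjoint ranges $m_l-1\le h\le2m_l-2$. Hence $A\le\sum_{h\ge0}(h+1)^2\rho_h^4\le\Lambda_4$. This proves (5) and $A\asymp\Lambda_4$.

**A family of admissible processes** Define

$$w_l(h)=(1-|h|/m_l)_+,\qquad q_l=(w_l*w_l)/m_l.$$

Both sequences take values in $[0,1]$, vanish for $|h|>2m_l-2$, and sum to $m_l$. Also $q_l(0)\ge2/3$. Since $w_l\ge1/2$ on $|h|\le m_l/2$, we have $\sum_hw_l(h)q_l(h)\gtrsim m_l$.

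Let $\mathbf W_l$ be the Toeplitz matrix of size $n+m_l-1$ with entries $w_l(s-t)/m_l$. It satisfies $0\preceq\mathbf W_l\preceq\mathbf I$ and $\operatorname{tr}\mathbf W_l\le2n/m_l$. Let $\mathbf B_l$ be the moving sum

$$(\mathbf B_lu)_t=m_l^{-1/2}(u_t+\dots+u_{t+m_l-1}),\qquad t=1,\dots,n.$$

Set all but the first $r$ rows of $\mathbf X$ to zero, and let row $i\le r$ be

$$\frac1{\sqrt r}\Big(\frac{\zeta_i}{\sqrt2}+\frac12\sum_l\sqrt{a_l}\,\mathbf B_lu_{il}\Big).\tag{14}$$

Here the vectors $\zeta_i\sim N(0,\mathbf I)$ and $u_{il}\sim N(0,\mathbf I+\delta_{il}\mathbf W_l)$ are independent, and $|\delta_{il}|\le1$. Row $i$ has autocovariance $c_i/r$, where

$$c_i=\tfrac12\mathbf 1_{h=0}+\tfrac14\sum_la_l(w_l+\delta_{il}q_l).$$

We have $1/2\le c_i(0)\le1$. By (12), $|c_i(h)|\le\rho_h/2\le\rho_hc_i(0)$ for $h\neq0$. All these laws therefore belong to the Gaussian class. By (3),

$$V=\frac1{r^2n^2}\sum_{s,t}\Big[\Big(\sum_ic_i(s-t)\Big)^2+\sum_ic_i(s-t)^2\Big].\tag{15}$$

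Let $V_0$ be its value at $\delta=0$.

**Part (a)** Compare $\delta=0$ with

$$\delta_{il}=\delta_l:=a_l^2m_l^2/\sqrt{rnA}.$$

This choice is admissible, because $\delta_l^2\le m_l/(rn)\le1$. By data processing and $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence is at most

$$\frac r4\sum_l\delta_l^2\operatorname{tr}(\mathbf W_l^2)\le\frac{rn}2\sum_l\frac{\delta_l^2}{m_l}=\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$.

All terms in the expansion of (15) are nonnegative, and $n-|h|\ge n/2$ on the support of $w_l$. Therefore

$$V-V_0\gtrsim\frac1n\sum_la_l^2\delta_l\sum_hw_l(h)q_l(h)\gtrsim\frac1n\sum_la_l^2\delta_lm_l=\sqrt{\frac A{rn^3}}.$$

The two-point bound gives $\mathcal R^{\rm Gauss}\gtrsim A/(rn^3)$, which proves (a).

**Hiding non-Gaussian innovations** For (b) we need non-Gaussian laws whose mixture is close to a mixture of the Gaussian laws (14). We obtain them by analytic continuation. Complex-analytic estimates of this kind have been used for other statistical lower bounds, for example in [PSW17].

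The two-constants theorem [Ran95, Section 4.3] provides an absolute constant $\omega\in(0,1)$ with the following property. If $F$ is analytic on $|z|<3$, bounded there by $K_1$, and bounded by $K_0\le K_1$ on $[1,3)$, then $|F(0)|\le K_0^\omega K_1^{1-\omega}$. Put $\eta=\omega/256$.

**Lemma 2.** *Let $0\preceq\mathbf W\preceq\mathbf I$ have size $N$, and let $k\ge\max(1,\operatorname{tr}\mathbf W)$ be an integer. For $\nu=1,\dots,k$, take independent $y_\nu\sim N(0,\mathbf W)$, $g_\nu\sim N(0,1)$ and uniform signs $\sigma_\nu$. Put*

$$\mathbf Y=\frac\eta k\sum_\nu\sigma_\nu y_\nu y_\nu^\top,\qquad\delta=\frac\eta k\sum_\nu\sigma_\nu g_\nu^2,$$

$$\mathcal E=\Big\{\Big\|\sum_\nu y_\nu y_\nu^\top\Big\|_{\rm op}\le16k\Big\},\qquad\mathcal E'=\Big\{\sum_\nu g_\nu^2\le16k\Big\}.$$

*Both events have probability at least $1-e^{-2k}$. The mixtures $\mathbb E[N(0,\mathbf I+\mathbf Y)\mid\mathcal E]$ and $\mathbb E[N(0,\mathbf I+\delta\mathbf W)\mid\mathcal E']$ have total variation distance at most $4e^{-\omega k}$.*

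*Proof.* The matrix with columns $y_\nu$ has expected operator norm at most $\sqrt{\operatorname{tr}\mathbf W}+\sqrt{k\|\mathbf W\|_{\rm op}}\le2\sqrt k$ [HMT11, Proposition 10.1]. Gaussian concentration for 1-Lipschitz functions bounds $\mathbb P(\mathcal E^c)$ by $e^{-2k}$. The same argument applies to $\mathcal E'$.

For a complex symmetric $\mathbf Z$ with $\|\mathbf Z\|_{\rm op}\le1/4$, extend the Gaussian density by

$$f_{\mathbf Z}(u)=(2\pi)^{-N/2}\exp\big(-\tfrac12\operatorname{tr}\log(\mathbf I+\mathbf Z)-\tfrac12u^\top(\mathbf I+\mathbf Z)^{-1}u\big).$$

Write $\operatorname{Re}[(\mathbf I+\mathbf Z)^{-1}]=\mathbf I+\mathbf Z'$. Then $\|\mathbf Z'\|_{\rm op}\le1/3$, and the nuclear norms satisfy $\|\mathbf Z'\|_*\le\frac43\|\mathbf Z\|_*$. The power series of the logarithm gives

$$\int|f_{\mathbf Z}|=|\det(\mathbf I+\mathbf Z)|^{-1/2}\det(\mathbf I+\mathbf Z')^{-1/2}\le e^{2\|\mathbf Z\|_*}.$$

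Define $\mathbf Y_z$ and $\delta_z$ by replacing each $\sigma_\nu$ with $\sigma_\nu+z$. For $|z|<3$, on the respective events, $\mathbf Y_z$ and $\delta_z\mathbf W$ have operator norm at most $64\eta\le1/4$ and nuclear norm at most $64\eta k$. For a Borel set $U$, the function

$$F(z)=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_Uf_{\mathbf Y_z}\Big]-\mathbb E\Big[\mathbf 1_{\mathcal E'}\int_Uf_{\delta_z\mathbf W}\Big]$$

is therefore analytic, by dominated convergence, and satisfies $|F|\le2e^{128\eta k}$.

For real $z\in[1,3)$, both matrices are positive semidefinite for every realization. For each vector $\theta$, the variables $\theta^\top\mathbf Y_z\theta$ and $\delta_z\theta^\top\mathbf W\theta$ have the same law. So the two Gaussian mixtures without the indicators have the same characteristic function, and hence coincide. This gives $|F(z)|\le e^{-2k}$ on $[1,3)$.

The two-constants theorem now yields $|F(0)|\le2e^{-\omega k}$. Replacing the indicators by conditioning changes the difference by at most $2e^{-2k}$. □

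**Part (b)** The class contains the Gaussian laws, so the lower bound of (a) applies. Let $D$ be a large absolute constant, and put

$$\mathcal J=\{l:m_l\le n/(Dr)\},\qquad k_l=\lceil2n/m_l\rceil,\qquad\Delta=\frac1r\sum_{l\in\mathcal J}\frac{a_l^2}{k_l}.$$

Then $r\sum_{l\in\mathcal J}1/k_l\le1/D$. By Cauchy–Schwarz, $\sum_{l\notin\mathcal J}a_l^2m_l\le\sqrt{2DrA/n}$. Together with (13), this gives

$$\frac{\Lambda_2^2}{r^2n^2}\lesssim\Delta^2+\frac{DA}{rn^3}.$$

It therefore suffices to prove $\mathcal R^{\rm lin}\gtrsim\Delta^2$ when $\Delta>0$.

We construct two priors from (14). In both, $u_{il}$ is standard normal for $l\notin\mathcal J$. For $i\le r$ and $l\in\mathcal J$, we use independent copies of the variables in Lemma 2, with $(\mathbf W,k)=(\mathbf W_l,k_l)$.

*First prior.* Draw the $y_\nu$ conditionally on $\mathcal E$ and regard them as parameters. Set

$$u_{il}=\Big(\mathbf I-\frac\eta{k_l}\sum_\nu y_\nu y_\nu^\top\Big)^{1/2}\zeta+\sqrt{\frac\eta{k_l}}\sum_\nu\xi_\nu y_\nu,\qquad\xi_\nu=\sqrt{1+\sigma_\nu}\,g_\nu',$$

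with fresh standard normal $\zeta$ and $g_\nu'$. The $\xi_\nu$ have mean $0$, variance $1$, fourth moment $6$ and eighth moment $840$.

Given the parameters, $u_{il}$ has covariance $\mathbf I$. The law of $\mathbf X$ thus satisfies B2 and has the same covariance as (14) with $\delta=0$, so it belongs to the class. Given also the signs, $u_{il}\sim N(0,\mathbf I+\mathbf Y)$.

By (11),

$$V-V_0=3\sum_{i,l,\nu}\Big(\frac{\eta a_lZ_{il\nu}}{4rk_l}\Big)^2,\qquad Z_{il\nu}=\frac{\|\mathbf B_ly_{il\nu}\|^2}n.$$

Before conditioning, $Z_{il\nu}$ has mean $q_l(0)\ge2/3$ and variance at most $2q_l(0)^2$. By Chebyshev's inequality, its average over $\nu$ is below $1/3$ with conditional probability $\mathcal O(1/k_l)$. A union bound over $i$ and $l$ shows that, with probability $1-\mathcal O(1/D)$,

$$V\ge V_0+\eta^2\Delta/48.\tag{16}$$

*Second prior.* Use the Gaussian laws (14), with each $\delta_{il}$ drawn as in Lemma 2 conditionally on $\mathcal E'$. These variables are independent and symmetric, with $|\delta_{il}|\le1$ and $\mathbb E\delta_{il}^2\lesssim1/k_l$.

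By (15), $V-V_0$ is a linear form in $\delta$ plus a nonnegative quadratic form. By symmetry, the linear form is nonpositive with probability at least $1/2$. The quadratic form has mean

$$\frac1{8r}\sum_{l\in\mathcal J}a_l^2\,\mathbb E[\delta_{1l}^2]\,\frac1{n^2}\sum_{s,t}q_l(s-t)^2\lesssim\frac1r\sum_{l\in\mathcal J}\frac{a_l^2m_l}{k_ln}\le\frac\Delta D.$$

By Markov's inequality, with probability at least $1/2-\mathcal O(1/D)$,

$$V\le V_0+\eta^2\Delta/96.\tag{17}$$

*Comparison.* By Lemma 2, the two marginal laws of $\mathbf X$ have total variation distance at most $4r\sum_{l\in\mathcal J}e^{-\omega k_l}=\mathcal O(1/D)$. Choose $D$ so that this distance is at most $0.1$, (16) has probability at least $0.9$, and (17) has probability at least $0.4$.

For any estimator, consider the event $\mathcal A=\{\hat V\ge V_0+\eta^2\Delta/64\}$. An error of at least $\eta^2\Delta/192$ has probability at least $\mathbb P_1(\mathcal A^c)-0.1$ under the first prior, and at least $\mathbb P_2(\mathcal A)-0.6$ under the second. These two bounds sum to at least $0.2$. Hence $\mathcal R^{\rm lin}\gtrsim\Delta^2$, which proves (b).

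**Part (c)** Fix an integer $m\ge1$ and $\epsilon\in(0,1)$, and let $n>3m$. Define

$$c(h)=(1-\epsilon)\rho_h(1-|h|/m)_++\tfrac\epsilon2\mathbf 1_{h=0},\qquad c_\theta=c+\theta c^{*3},\qquad\Lambda'=c^{*4}(0).$$

The sequence $c$ is nonnegative, positive definite and finitely supported. As $\rho$ is strictly positive, there is a $\theta_0>0$, independent of $n$ and $r$, such that $c_\theta(0)\le1$ and $c_\theta(h)\le\rho_hc_\theta(0)$ for $0\le\theta\le\theta_0$. So $r$ independent Gaussian rows with autocovariance $c_\theta/r$ form an admissible law.

By the Fejér–Riesz theorem, $c$ is the autocovariance of a moving average with $m$ coefficients. Each row is therefore a fixed linear function of a vector $N(0,\mathbf I+\theta\mathbf W)$, where $\mathbf W\succeq0$ is the Toeplitz matrix of $c*c$ of size $n+m-1$. The Fisher information of these $r$ vectors satisfies

$$I(\theta)\le\tfrac r2\operatorname{tr}(\mathbf W^2)\le\tfrac r2(n+m)\Lambda'.$$

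By (3),

$$V'(\theta)\ge\frac2{n^2}\sum_h(n-|h|)\,c(h)\,c^{*3}(h)\ge\frac{2(n-m)\Lambda'}{n^2}.$$

Take a fixed smooth prior on $[0,\theta_0]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [GL95] bounds the Bayes risk of any estimator from below by $(\mathbb EV'(\theta))^2/(\mathbb EI(\theta)+I_0)$. Hence

$$\liminf\,rn^3\,\mathcal R^{\rm Gauss}\ge8\Lambda'.$$

Letting $m\to\infty$ and then $\epsilon\to0$ gives $\Lambda'\to\Lambda_\infty$. In the other direction, Theorem 1(c) bounds the worst-case risk of $\hat V^{\rm LF}$ by $(\sqrt8+\mathcal O(r^{-1/2}))^2\Lambda_\infty/(rn^3)$. This proves (c). □
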